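\documentclass[onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{xcolor}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\rsgd}{r_{\rm SGD}}
\newcommand{\neff}{\eta_{\rm eff}}
\newcommand{\hR}{\hat R_3}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\left\langle #1\right\rangle_k}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Three Phases from One Balance Law: A Short Proof of the Steady State of Normalized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Normalized SGD selects its own learning rate. In a random-feature model, Lavie, Lauditi and Pehlevan found that this rate first accelerates training and then settles in one of three phases: width-limited, edge of stochastic stability (EoSS), or edge of stability (EoS). They obtain the phases from a dynamical mean-field theory (DMFT) by double Z-transforms, contour integrals and a classification of poles. We give a short and rigorous proof. In the eigenbasis of the Hessian, the loss is a positive measure that obeys a one-step recursion. Because every update has the same length, a steady state with rate $\gamma$ has excess loss $\eta^2/(2\gamma)$. Adding up this loss over the spectrum yields all three phase equations at once and decides which one applies. The same count works for time averages. It shows that the predicted rate always lies between the lower and upper limits of the effective learning rate, so it is the limit whenever a limit exists, as the original derivation assumes. We also prove the transient exponents and check that the recursion solves the DMFT equations exactly.
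\end{abstract}

\maketitle

\section{Introduction}
An optimizer that fixes the length of its updates takes larger effective steps as its gradients shrink. This speeds up the learning of weak directions in the data, until noise or curvature prevents further progress. The value at which the effective learning rate stops growing determines both the loss floor and the benefit of a larger batch or a wider model.

Lavie, Lauditi and Pehlevan~\cite{LLP} computed this value for normalized SGD in a power-law random-feature model~\cite{maloney,bordelon,fourplusthree}. Their main result is that an accelerated transient (their Eq.~2) ends in one of three stationary phases (their Eqs.~3 and~4). The derivation of the phases begins with a cavity calculation for five fields, which gives coupled equations for two-time correlations and responses. The effective learning rate is then assumed constant. A double Z-transform, six algebraic identities and two contour integrals lead to three candidate poles, each analyzed separately. To our knowledge, this is the only earlier derivation.

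The final equations, however, involve only the spectrum of the Hessian and the part of the target that the features miss. This suggests a question:
\begin{tcolorbox}
\textit{Can the three phases be read directly from the way the loss is distributed over the Hessian spectrum?}
\end{tcolorbox}
We show that they can. The paper contains the following results:
\begin{itemize}
\item We prove that the loss and the effective learning rate follow a recursion for one positive measure (Proposition~\ref{prop:rec}). No two-time quantity is needed.
\item We obtain the three phases from the positivity and the total mass of that measure (Theorem~\ref{thm:main}). This replaces the transform, the contour integrals and the pole analysis.
\item We prove the three transient laws (Theorem~\ref{thm:flow}). Here the argument of~\cite{LLP} is already short, and we only replace its heuristic cutoff by an error bound.
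\end{itemize}
No result of~\cite{LLP} is used in the proofs, and the random-matrix limits we need are derived below. Appendix~\ref{app:dmft}, on which nothing else depends, verifies that our recursion and their DMFT describe the same trajectory.

\subsection{Related Work}
\paragraph{Spectral Recursions for SGD.} Tracking second moments mode by mode goes back to the analysis of the LMS filter~\cite{horowitz,feuer}. For prescribed step sizes, it underlies the Volterra equations of~\cite{sgdlarge,lee,fourplusthree}, the generating functions of~\cite{velikanov}, and the stability thresholds of~\cite{mulayoff,agarwala,valeyre}. Closest to our recursion are Lee et al.~\cite{lee}, who take batches proportional to the dimension, and Collins-Woodfin et al.~\cite{highline}, who derive per-mode differential equations for adaptive step sizes. Proposition~\ref{prop:rec} applies this known method to normalized updates.

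\paragraph{Stability and Stationary Balance.} The edge of stability was identified in~\cite{cohen}, and stochastic versions in~\cite{agarwala,andreyev}. Arora et al.~\cite{arora} showed that noiseless normalized descent on a quadratic ends up oscillating along the top eigenvector. Our identity for the excess loss is a form of Yaida's first fluctuation--dissipation relation~\cite{yaida}, and passing to time averages is the device of Krylov and Bogolyubov~\cite{kb}. The atom that appears at the spectral edge in the EoS phase has the same origin as the condensate in Kingman's selection--mutation model~\cite{kingman,dereich}.

\paragraph{Random Matrix Theory.} The limiting Hessian spectrum and the equation for its edge are classical~\cite{mp,silverstein,choi}, and their connection with the DMFT response is pointed out in~\cite[App.~C]{LLP}. We derive the spectrum by the standard combination of Gaussian integration by parts and the Poincar\'e inequality~\cite{pastur}.

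\section{Model}
Fix eigenvalues $\lambda_1,\dots,\lambda_d>0$ and target coefficients $\beta_1,\dots,\beta_d$, not all zero, and write $\av{\cdot}=d^{-1}\sum_k(\cdot)$. The power-law model has $\lambda_k=k^{-b}$ and $\beta_k^2=k^{-2a}$. The equations of~\cite{LLP} describe a proportional limit in which the averages $\av{\cdot}$ are kept as finite sums. To make this precise, we repeat each pair $(\lambda_k,\beta_k)$ equally often to form a diagonal covariance $\bm\Lambda$ and a target $\bm\beta$ in dimension $D$. We then let $D$, the width $N$ and the batch size $B$ grow with $N/D\to\nu$ and $B/D\to\alpha$, where $0<\nu,\alpha<\infty$. This limit gives exactly the DMFT of~\cite{LLP}, for every $d$ (Appendix~\ref{app:dmft}).

The feature matrix $\bm A\in\mathbb R^{N\times D}$ has independent standard Gaussian entries, and each step uses $B$ new independent inputs $\bm\psi_i^t\sim\mathcal N(0,\bm\Lambda)$. Starting from $\bm w^0=0$, with $\eta>0$,
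\begin{equation}
L^t=\frac1{2B}\sum_{i=1}^B\Big(\bm\beta^\top\bm\psi_i^t-\frac{\bm w^{t\top}\bm A\bm\psi_i^t}{\sqrt N}\Big)^2,
\qquad
\bm w^{t+1}=\bm w^t-\neff^t\nabla L^t,
\qquad
\neff^t=\frac{\eta\sqrt D}{\|\nabla L^t\|}.
\label{eq:model}
\end{equation}
We work with
\[
\bm v_t=D^{-1/2}\bm\Lambda^{1/2}\big(\bm\beta-N^{-1/2}\bm A^\top\bm w^t\big),
\qquad
\bm K=N^{-1}\bm\Lambda^{1/2}\bm A^\top\bm A\bm\Lambda^{1/2}.
\]
The test loss is $\|\bm v_t\|^2$, and $\bm K$ has the same nonzero eigenvalues as the Hessian $\bm A\bm\Lambda\bm A^\top/N$.

The eigenvalue distribution of $\bm K$ converges to a law $\mu$, whose support has a largest point $\lmax\in(0,\infty)$. The distribution of the initial loss over these eigenvalues converges to a measure $\ell_0$ on $[0,\lmax]$ (Appendix~\ref{app:static}). Write $x$ for the eigenvalue variable, $|\cdot|$ for total mass, and $n=x\mu/\alpha$ for the spectrum of the minibatch noise. Given $\ell_t$, set $\cL_t=|\ell_t|$ and define a rate $\gamma_t>0$ and measures $\sigma_t,\ell_{t+1}$ by
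\begin{equation}
\boxed{\;\sigma_t=\gamma_t^2\,(x\ell_t+\cL_t\,n),
\qquad |\sigma_t|=\eta^2,
\qquad \ell_{t+1}-\ell_t=x\,(\sigma_t-2\gamma_t\ell_t).\;}
\label{eq:rec}
\end{equation}
The measure $\sigma_t$ distributes the squared update over the spectrum, and the middle equation is the normalization that fixes $\gamma_t$. The last equation can be written
\begin{equation}
\ell_{t+1}=(1-\gamma_tx)^2\,\ell_t+\gamma_t^2\cL_t\,x\,n,
\label{eq:pos}
\end{equation}
so every $\ell_t$ is positive and nonzero.

\begin{proposition}\label{prop:rec}
For each $t$ and each continuous $f$, as $D\to\infty$,
\[
\bm v_t^\top f(\bm K)\bm v_t\to\int f\,d\ell_t
\qquad\text{and}\qquad \neff^t\to\gamma_t
\qquad\text{in probability.}
\]
\end{proposition}
The proof is in Appendix~\ref{app:rec}. As in~\cite{LLP}, late times are studied after this limit has been taken.

\section{Continuous Time Dynamics}
The transient is described by the flow with vanishing step size and $\alpha=\nu=\infty$, on the infinite power-law spectrum. In the time unit of~\cite[App.~E]{LLP}, the residual coefficients obey $\dot e_k=-\lambda_ke_k/\|\bm\Lambda\bm e\|$ with $e_k(0)=\beta_k$, and the loss is $L=\sum_{k\ge1}\lambda_ke_k^2$.

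\begin{theorem}[Acceleration]\label{thm:flow}
Let $b>0$ and $\rsgd=(2a+b-1)/b>0$. There is a constant $C>0$, and for $a>1/2$ a finite time $T$, such that
\[
L(t)\sim C\times
\begin{cases}
(T-t)^{2\rsgd/(\rsgd-1)} & a>1/2,\quad t\uparrow T,\\
e^{-2\sqrt b\,t} & a=1/2,\quad t\to\infty,\\
t^{-2\rsgd/(1-\rsgd)} & a<1/2,\quad t\to\infty.
\end{cases}
\]
\end{theorem}
The proof is in Appendix~\ref{app:flow}. Along this flow the effective learning rate diverges. At any positive step size it stays bounded, as we show next.

\section{Discrete-Time Dynamics: One Balance Law and Three Phases}
\label{sec:main}
The mass $P=\ell_0(\{0\})$ is the part of the loss that the features cannot represent, and Eq.~\ref{eq:rec} leaves it unchanged. For $0\le\gamma\le2/\lmax$, put
\begin{equation}
\Phi(\gamma)=\int\frac{\gamma x}{2-\gamma x}\,d\mu(x),
\qquad
F(\gamma)=\Phi(\gamma)\Big(1+\frac{2\gamma P}{\eta^2}\Big).
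\label{eq:F}
\end{equation}
The function $F$ vanishes at zero and is continuous and strictly increasing. It is finite at $2/\lmax$ (Appendix~\ref{app:rmt}). Define
\begin{equation}
\gamma_*=\max\{\gamma\le2/\lmax:\ F(\gamma)\le\alpha\},
\qquad
\alpha_c=F(2/\lmax).
\label{eq:gstar}
\end{equation}
To state the result in the variables of~\cite{LLP}, let $\hR$ be the analytic solution on $|z|>1$ of
\begin{equation}
\hR(z)=\bigg(1+\frac1\nu\av{\frac{\lambda_k\gamma_*}{z-1+\lambda_k\gamma_*\hR(z)}}\bigg)^{-1},
\qquad \hR(\infty)=1,
\label{eq:R3}
\end{equation}
and let $\hR(-1)$ be its limit as $z\uparrow-1$.

\begin{theorem}[Steady state]\label{thm:main}
The following hold for all $\eta,\alpha,\nu>0$.
\begin{enumerate}
\item[(a)] Among nonzero finite positive measures on $[0,\lmax]$ with mass $P$ at zero, Eq.~\ref{eq:rec} has exactly one fixed point. Its rate is $\gamma_*$ and its loss is $\cL_*=P+\eta^2/(2\gamma_*)$.
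\item[(b)] Along the trajectory from $\ell_0$,
\[
0<\liminf_{t\to\infty}\gamma_t\le\gamma_*\le\limsup_{t\to\infty}\gamma_t<\infty,
\qquad
\frac1T\sum_{t<T}\gamma_t(\cL_t-P)\to\frac{\eta^2}2 .
\]
In particular, if $\gamma_t$ has a limit $\neff^\infty$, then $\neff^\infty=\gamma_*$ and the time-averaged loss tends to $\cL_*$.
\item[(c)] The rate $\gamma_*$ falls into one of three phases.

\emph{Phase 1 (width-limited): $\alpha<\alpha_c$ and $\nu<1$.} With $\rho=\lim_{z\downarrow1}\hR(z)/(z-1)$,
\begin{equation}
\nu=\av{\frac{\lambda_k\gamma_*\rho}{1+\lambda_k\gamma_*\rho}},
\qquad
\frac{\eta^2}{\nu\gamma_*^2}
=\frac{2\big(\hR(-1)-1\big)}{\gamma_*\big[\alpha-\nu(\hR(-1)-1)\big]}
\av{\frac{\lambda_k\beta_k^2}{1+\lambda_k\gamma_*\rho}}.
\label{eq:ph1}
\end{equation}
\emph{Phase 2 (EoSS): $\alpha<\alpha_c$ and $\nu\ge1$.} Here
\begin{equation}
\alpha=\av{\frac{\lambda_k\gamma_*\hR(-1)}{2-\lambda_k\gamma_*\hR(-1)}}.
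\label{eq:ph2}
\end{equation}
\emph{Phase 3 (EoS): $\alpha\ge\alpha_c$.} Here $\gamma_*=2/\lmax$ and
\begin{equation}
\nu=\av{\bigg(\frac{\lambda_k\gamma_*\hR(-1)}{2-\lambda_k\gamma_*\hR(-1)}\bigg)^2}.
\label{eq:ph3}
\end{equation}
\end{enumerate}
\end{theorem}

Equations~\ref{eq:R3}--\ref{eq:ph3} are Eqs.~3 and~4 of~\cite{LLP}, together with the Phase~1 closure of their Appendix~D. The idea of the whole proof is contained in part (a).

\begin{proof}[Proof of (a)]
A measure $\ell$ is fixed exactly when $\sigma=2\gamma\ell$ on $x>0$. Since $\sigma$ has mass $\eta^2$ and no atom at zero, this means
\begin{equation}
\cL=P+\frac{\eta^2}{2\gamma},
\qquad
(2-\gamma x)\,\ell=\gamma\cL\,n\quad\text{on }x>0.
\label{eq:balance}
\end{equation}
By positivity, $n$ has no mass on $x\ge2/\gamma$, so $\gamma\le2/\lmax$. Dividing by $2-\gamma x$ gives
\begin{equation}
\ell=P\,\delta_0+\frac{\gamma\cL}{2-\gamma x}\,n+c\,\delta_{\lmax},
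\qquad c\ge0,\qquad c=0\ \text{ unless }\ \gamma=2/\lmax.
\label{eq:profile}
\end{equation}
Comparing total masses, $\cL=P+\cL\Phi(\gamma)/\alpha+c$, that is,
\begin{equation}
c=\frac{\eta^2}{2\gamma}\Big(1-\frac{F(\gamma)}\alpha\Big).
\label{eq:c}
\end{equation}
Thus $F(\gamma)\le\alpha$, with equality unless $\gamma=2/\lmax$. This says $\gamma=\gamma_*$. Conversely, with $\gamma=\gamma_*$ and $\cL=\cL_*$, Eqs.~\ref{eq:profile} and~\ref{eq:c} define a positive measure of mass $\cL_*$ that satisfies Eq.~\ref{eq:balance}.
\end{proof}

The phases correspond to the terms of Eq.~\ref{eq:profile}. In Phase~1 the atom at zero feeds the minibatch noise. In Phase~2 there is no atom, and the noise sustains itself. Beyond $\alpha_c$ the noise cannot supply the loss $\eta^2/(2\gamma)$ required by the fixed update length, and the remainder collects at the top of the spectrum.

Part (b) repeats this count for time averages (Appendix~\ref{app:long}). Part (c) expresses $\Phi$, $P$ and $\lmax$ through the $\lambda_k$ and $\beta_k$ (Appendix~\ref{app:rmt}).

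\section{Batch Size and Width Dependence}
The speedup analysis of~\cite{LLP} starts from the phase equations, and some of its conclusions are visible directly in Eq.~\ref{eq:gstar}. Since $F(\gamma)/\gamma$ is strictly increasing, the batch efficiency $\gamma_*/\alpha$ decreases with $\alpha$ in every phase. Since $\Phi(\gamma)\sim\av{\lambda_k}\gamma/2$ at zero, for $\nu<1$ we have $\gamma_*\sim\eta\sqrt{\alpha/(\av{\lambda_k}P)}$ as $\eta\to0$.

As a check, take $\lambda_k=1$ and $\nu\ge1$. The phase equations give $\alpha_c=\sqrt\nu$ and $\gamma_*=2\alpha\nu/[(1+\alpha)(\nu+\alpha)]$ for $\alpha\le\alpha_c$. At $\alpha_c$ this equals $2/(1+\nu^{-1/2})^2$, as required by the Marchenko--Pastur edge.

\section{Outlook}
The phase diagram of normalized SGD follows from two facts: the loss in each spectral direction is nonnegative, and the squared updates add up to $\eta^2$.

Whether $\gamma_t$ always converges remains open. A constant late-time rate is the working assumption of~\cite{LLP}, and we do not prove it. That paper also remarks, without a derivation, that on a limit cycle the predicted rate would be the time average. For oscillating trajectories we claim only the bounds and the averaged identity in Theorem~\ref{thm:main}(b). It would also be useful to exchange the limits $D\to\infty$ and $t\to\infty$, and to find a similar balance for optimizers that change the update direction.

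\appendix

\section{Deriving the Spectral Recursion}
\label{app:rec}
We use three standard facts. For a standard Gaussian vector $\bm z$ and a smooth $f$ of polynomial growth with polynomially bounded gradient, $\E[z_jf]=\E[\partial_jf]$ and $\operatorname{Var}f\le\E\|\nabla f\|^2$~\cite{pastur}. Also, $\|\bm A\|\le\sqrt N+\sqrt D+s$ with probability at least $1-e^{-s^2/2}$~\cite{ds}. Hence $\|\bm K\|\le C_K$ with probability tending to one, for a constant $C_K$.

\subsection{The Spectrum at Initialization}
\label{app:static}
Fix $\theta>0$. Let $\bm Q=(I+\theta\bm K)^{-1}$ and $r_N=1-\theta\tr(\bm K\bm Q)/N$, which lies in $[0,1]$ because $\bm K$ has rank at most $N$. Write $\bm K=N^{-1}\sum_i\bm a_i\bm a_i^\top$ with independent $\bm a_i\sim\mathcal N(0,\bm\Lambda)$. Integration by parts gives
\[
\E[\bm a_i\bm a_i^\top\bm Q]=\bm\Lambda\,\E\Big[\bm Q-\frac\theta N(\bm a_i^\top\bm Q\bm a_i)\bm Q-\frac\theta N\bm Q\bm a_i\bm a_i^\top\bm Q\Big].
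\]
Averaging over $i$ and using $\theta\bm K\bm Q=I-\bm Q$, we get $I-\E\bm Q=\theta\bm\Lambda\,\E[r_N\bm Q]+O(1/N)$ in operator norm.

For a deterministic unit vector $\bm u$, the gradient of $\bm u^\top\bm Q\bm u$ with respect to $\bm A$ has squared norm
\[
\frac{4\theta^2}N\,(\bm u^\top\bm Q\bm K\bm Q\bm u)\,(\bm u^\top\bm Q\bm\Lambda\bm Q\bm u)\le\frac{4\theta\|\bm\Lambda\|}N .
\]
So $\bm u^\top\bm Q\bm u$ has variance $O(1/N)$, and therefore so does $r_N=1-(D-\tr\bm Q)/N$. It follows that
\[
\E\bm Q=(I+\theta\,\E[r_N]\,\bm\Lambda)^{-1}+O(N^{-1/2}).
\]
Taking the trace shows that every limit point $r$ of $\E r_N$ solves
\begin{equation}
\nu(1-r)=\av{\frac{\lambda_k\theta r}{1+\lambda_k\theta r}}.
\label{eq:r}
\end{equation}
The left side decreases in $r$ and the right side increases. Thus $\E r_N$ converges to the unique root $r(\theta)\in(0,1)$.

The functions $(1+\theta x)^{-1}$, $\theta>0$, span a dense subspace of $C[0,C_K]$, since their difference quotients as $\theta\downarrow0$ give all monomials. Consequently the spectral measure of $\bm K$ at a coordinate vector of type $k$ converges weakly, in probability, to a probability measure $\mu_k$ with
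\begin{equation}
\int\frac{d\mu_k(x)}{1+\theta x}=\frac1{1+\lambda_k\theta r(\theta)}.
\label{eq:muk}
\end{equation}
In the same way, $D^{-1}\tr f(\bm K)\to\int f\,d\mu$ and $\bm v_0^\top f(\bm K)\bm v_0\to\int f\,d\ell_0$ for continuous $f$, where
\[
\mu=\av{\mu_k},\qquad \ell_0=\av{\lambda_k\beta_k^2\,\mu_k}.
\]
All these measures live on $[0,\lmax]$, and $\lmax>0$ because $r(\theta)>0$.

\subsection{One Step: Proof of Proposition~\ref{prop:rec}}
Let $\bm S_t$ be the sample covariance of the whitened inputs $\bm\Lambda^{-1/2}\bm\psi_i^t$. Equation~\ref{eq:model} reads
\[
\bm v_{t+1}=\bm v_t-\neff^t\,\bm K\bm S_t\bm v_t,
\qquad
(\eta/\neff^t)^2=(\bm S_t\bm v_t)^\top\bm K(\bm S_t\bm v_t).
\]
The claim about $\bm v_0$ was just proved. Assume it for $\bm v_t$, and condition on $\bm A$ and the earlier batches. Split each whitened input into its parts along and orthogonal to $\bm v_t$. This gives
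\[
\bm S_t\bm v_t=\frac{\chi^2}B\,\bm v_t+\frac\chi B\,\|\bm v_t\|\,\bm z_\perp
=\bm v_t+\frac{\|\bm v_t\|}{\sqrt B}\,\bm z+o_P(1).
\]
Here $\chi^2$ is chi-squared with $B$ degrees of freedom, $\bm z$ is a new standard Gaussian vector, $\bm z_\perp$ is its part orthogonal to $\bm v_t$, and $o_P(1)$ is a vector whose norm tends to zero in probability.

For $\bm M=f(\bm K)$, both $\bm z^\top\bm M\bm v_t/\sqrt B$ and $\bm z^\top\bm M\bm z/B$ have conditional variance $O_P(1/B)$. Their conditional means are $0$ and $\tr\bm M/B\to\alpha^{-1}\int f\,d\mu$. Taking $\bm M=\bm K$ gives $(\eta/\neff^t)^2\to|x\ell_t+\cL_tn|>0$, so $\neff^t\to\gamma_t$. Hence
\[
\bm v_{t+1}=(I-\gamma_t\bm K)\bm v_t-\gamma_t\frac{\|\bm v_t\|}{\sqrt B}\bm K\bm z+o_P(1).
\]
Expand $\bm v_{t+1}^\top f(\bm K)\bm v_{t+1}$. The cross term tends to zero, and the two squares converge to the integrals of $f$ against the two terms of Eq.~\ref{eq:pos}. \qed

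\section{Random Matrix Form of the Phases: Proof of Theorem~\ref{thm:main}(c)}
\label{app:rmt}
Equations~\ref{eq:r} and~\ref{eq:muk} give
\[
r(\theta)=1-\frac1\nu\int\frac{\theta x}{1+\theta x}\,d\mu(x).
\]
This is analytic off $(-\infty,-1/\lmax]$, and both equations persist there by the identity theorem. With $\theta=\gamma_*/(z-1)$, Eq.~\ref{eq:r} becomes Eq.~\ref{eq:R3}. Since $r(0)=1$, the implicit function theorem identifies the branch:
\[
\hR(z)=r\Big(\frac{\gamma_*}{z-1}\Big),
\qquad
\hR(-1)=1+\frac{\Phi(\gamma_*)}\nu .
\]

\paragraph{The atom at zero.} Let $m\in[0,\infty]$ be a limit point of $\theta r(\theta)$ as $\theta\to\infty$. If $m=\infty$, Eq.~\ref{eq:r} forces $\nu\ge1$. If $m<\infty$, then $r\to0$ along the same sequence, and
\[
\nu=\av{\frac{\lambda_km}{1+\lambda_km}}<1,
\]
which determines $m$. So $m$ is a true limit in both cases. Letting $\theta\to\infty$ in Eq.~\ref{eq:muk}, we find
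\begin{equation}
P=0\quad(\nu\ge1),
\qquad\qquad
P=\av{\frac{\lambda_k\beta_k^2}{1+\lambda_km}}>0,\quad m=\gamma_*\rho\quad(\nu<1).
\label{eq:P}
\end{equation}

\paragraph{The upper edge.} For $0\le\gamma<2/\lmax$, let $y(\gamma)=\gamma\,r(-\gamma/2)=\gamma(1+\Phi(\gamma)/\nu)$, which increases from zero. At $\theta=-\gamma/2$ the left side of Eq.~\ref{eq:muk} is positive, so $\lambda_ky<2$ for all $k$. Averaging that equation over $k$ gives
\begin{equation}
\Phi(\gamma)=\varphi(y):=\av{\frac{\lambda_ky}{2-\lambda_ky}},
\qquad\text{and hence}\qquad
\gamma=U(y):=\frac{\nu y}{\nu+\varphi(y)}.
\label{eq:phi}
\end{equation}
Let $G(y)=\av{(\lambda_ky)^2/(2-\lambda_ky)^2}$. From $y\varphi'=\varphi+G$ we get $U'=\nu(\nu-G)/(\nu+\varphi)^2$. On $[0,2/\max_k\lambda_k)$ the function $G$ increases from $0$ to $\infty$, so $U'$ has a single zero $y_c$, with $G(y_c)=\nu$.

Differentiating $U(y(\gamma))=\gamma$ shows that $y(\gamma)$ never equals $y_c$. It therefore increases to some $y_e\le y_c$ as $\gamma\uparrow2/\lmax$. By monotone convergence, $\Phi(2/\lmax)=\varphi(y_e)<\infty$.

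Suppose $y_e<y_c$. Then $U$ has an analytic inverse near $y_e$, and $\Phi=\varphi\circ U^{-1}$ continues analytically across $2/\lmax$. But $\Phi(\gamma)=\sum_{j\ge1}(\gamma/2)^j\int x^jd\mu$ has radius of convergence $2/\lmax$. By Pringsheim's theorem~\cite[Thm.~IV.6]{fs}, a power series with nonnegative coefficients and finite radius $R$ is singular at $R$. This contradiction shows that $y_e=y_c$.

\paragraph{The three phases.} Note that $y(\gamma_*)=\gamma_*\hR(-1)$. If $\alpha\ge\alpha_c$, then $\gamma_*=2/\lmax$, and $G(y_e)=\nu$ is Eq.~\ref{eq:ph3}. If $\alpha<\alpha_c$, then $F(\gamma_*)=\alpha$, that is,
\[
\eta^2\big(\alpha-\Phi(\gamma_*)\big)=2\gamma_*P\,\Phi(\gamma_*).
\]
For $\nu\ge1$ we have $P=0$, and Eq.~\ref{eq:phi} gives Eq.~\ref{eq:ph2}. For $\nu<1$, substituting Eq.~\ref{eq:P} and $\Phi(\gamma_*)=\nu(\hR(-1)-1)$ gives Eq.~\ref{eq:ph1}. \qed

\section{Long Time Behavior: Proof of Theorem~\ref{thm:main}(b)}
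\label{app:long}

\subsection{The Trajectory Is Bounded}
Let $\kappa=|n|>0$, and let $C$ denote constants independent of $t$. The normalization $|\sigma_t|=\eta^2$ gives
\begin{equation}
\kappa\,\cL_t\le\eta^2/\gamma_t^2\le(\lmax+\kappa)\,\cL_t .
\label{eq:comp}
\end{equation}
By Eq.~\ref{eq:pos}, $\cL_{t+1}\ge\gamma_t^2\cL_t\int x\,dn$, which is bounded away from zero. So $\gamma_t$ is bounded above, and we may fix $\epsilon>0$ with $\epsilon\gamma_t\le1$ for all $t$.

On $[0,\epsilon]$, Eq.~\ref{eq:pos} bounds $\ell_{t+1}$ by the convex combination $(1-\gamma_tx)\,\ell_t+\gamma_tx\,(\gamma_t\cL_tn)$, and $\gamma_t\cL_t\le\eta\sqrt{\cL_t/\kappa}$. With $M_t=\max_{s\le t}\cL_s$, induction gives
\begin{equation}
P\,\delta_0\le\ell_t\le\ell_0+\eta\sqrt{M_t/\kappa}\;n\qquad\text{on }[0,\epsilon].
\label{eq:slow}
\end{equation}
Taking total masses in Eq.~\ref{eq:rec},
\[
\cL_{t+1}-\cL_t\le\lmax\eta^2-2\epsilon\gamma_t\,\ell_t((\epsilon,\infty)).
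\]
At a step where the loss increases, $\ell_t((\epsilon,\infty))\le C/\gamma_t\le C\sqrt{M_t}$. Together with Eq.~\ref{eq:slow}, this yields $\cL_{t+1}\le\cL_t+\lmax\eta^2\le C(1+\sqrt{M_t})$. Thus $M_{t+1}\le\max\{M_t,C(1+\sqrt{M_t})\}$ for all $t$, and $M_t$ is bounded. By Eq.~\ref{eq:comp}, $\gamma_t$ is bounded away from zero.

\subsection{The Balance Law for Time Averages}
Let $\gamma_-=\liminf\gamma_t$ and $\gamma_+=\limsup\gamma_t$. Every sequence $T\to\infty$ has a subsequence along which the averages over $t<T$ of $\gamma_t$, $\gamma_t\ell_t$ and $\sigma_t$ converge, the last two weakly on $[0,\lmax]$. Call the limits $\bar\gamma$, $\bar\ell$ and $\bar\sigma$, so that $\gamma_-\le\bar\gamma\le\gamma_+$. The three parts of Eq.~\ref{eq:rec}, the last of which telescopes, give
\begin{equation}
\gamma_-\big(x\bar\ell+|\bar\ell|\,n\big)\le\bar\sigma\le\gamma_+\big(x\bar\ell+|\bar\ell|\,n\big),
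\qquad |\bar\sigma|=\eta^2,
\qquad x\bar\sigma=2x\bar\ell .
\label{eq:avg}
\end{equation}
In particular $\bar\sigma$ has no atom at zero, so $\bar\ell$ has mass $\eta^2/2$ on $x>0$. Averaging Eq.~\ref{eq:slow} on $[0,\epsilon)$ gives $\bar\ell(\{0\})=\bar\gamma P$, because $n(\{0\})=0$. Therefore
\[
|\bar\ell|=\bar\gamma P+\eta^2/2 .
\]
This holds along every such subsequence, so $T^{-1}\sum_{t<T}\gamma_t(\cL_t-P)\to\eta^2/2$. Substituting for $x\bar\ell$ and $|\bar\ell|$ in Eq.~\ref{eq:avg},
\[
(2-\gamma_-x)\,\bar\sigma\ge(\eta^2+2\gamma_-P)\,\gamma_-n,
\qquad
(2-\gamma_+x)\,\bar\sigma\le(\eta^2+2\gamma_+P)\,\gamma_+n .
\]

The first inequality shows that $n$ has no mass on $x\ge2/\gamma_-$, so $\gamma_-\le2/\lmax$. Divide it by $2-\gamma_-x$ and integrate over $x<2/\gamma_-$. The result is $\eta^2\ge\eta^2F(\gamma_-)/\alpha$, so $\gamma_-\le\gamma_*$.

If $\gamma_+\ge2/\lmax$, then $\gamma_+\ge\gamma_*$ by definition. Otherwise, divide the second inequality by $2-\gamma_+x$ and integrate. The result is $F(\gamma_+)\ge\alpha$, so again $\gamma_+\ge\gamma_*$.

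Finally, if $\gamma_t$ converges then $\gamma_-=\gamma_*=\gamma_+$. Since $\cL_t$ is bounded, its time average then tends to $P+\eta^2/(2\gamma_*)$. \qed

\section{The Scaling Law of the Flow: Proof of Theorem~\ref{thm:flow}}
\label{app:flow}
Following~\cite{LLP}, change the clock by $dt/d\tau=\|\bm\Lambda\bm e\|$, so that $e_k=\beta_ke^{-\lambda_k\tau}$. Then $L=S_{\rsgd}(\tau)$ and $(dt/d\tau)^2=S_{\rsgd+1}(\tau)$, where
\[
S_q(\tau)=\sum_{k\ge1}k^{-1-bq}\,e^{-2\tau k^{-b}} .
\]
For $q>0$ the summand is a unimodal function of $k\in(0,\infty)$ with maximum $O(\tau^{-q-1/b})$. The sum differs from the integral over $(0,\infty)$ by at most twice this maximum. The substitution $u=2\tau k^{-b}$ therefore gives
\[
S_q(\tau)=\frac{\Gamma(q)}{b\,(2\tau)^q}\big(1+O(\tau^{-1/b})\big).
\]
Now integrate $dt/d\tau=\sqrt{S_{\rsgd+1}}$, noting that $\rsgd-1=(2a-1)/b$. As $\tau\to\infty$,
\[
T-t\sim C\tau^{(1-\rsgd)/2}\ \ (a>\tfrac12),
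\qquad
t=\frac{\log\tau}{2\sqrt b}+C+o(1)\ \ (a=\tfrac12),
\qquad
t\sim C\tau^{(1-\rsgd)/2}\ \ (a<\tfrac12).
\]
In the middle case we used that the error $O(\tau^{-1-1/b})$ is integrable. Substituting into $L\sim C\tau^{-\rsgd}$ proves the theorem. \qed

\section{Agreement with the Dynamical Mean-Field Theory}
\label{app:dmft}
This appendix is not used above. It shows that $(\gamma_t,\cL_t)$ is the trajectory defined by the DMFT of~\cite[App.~B]{LLP}, so Theorem~\ref{thm:main} applies to those equations as they stand.

On a finite time horizon, let $\Theta^{ts}=\gamma_s1_{s<t}$, let $J$ be the all-ones matrix, and let $H_k=(I+\lambda_k\Theta R_3)^{-1}$. After eliminating $C_2$, the DMFT equations are
\begin{align}
R_3&=I-\nu^{-1}\av{\lambda_kH_k}\Theta R_3,\nonumber\\
C_0&=\av{\lambda_kH_k\big[\beta_k^2J+\Theta(C_3+\lambda_kR_3c_1R_3^\top)\Theta^\top\big]H_k^\top},\label{eq:dmft}\\
\nu C_3&=R_3\av{\lambda_kH_k\big[\lambda_k\beta_k^2J+c_1+\lambda_k\Theta C_3\Theta^\top\big]H_k^\top}R_3^\top,\nonumber
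\end{align}
with $c_1=\operatorname{diag}(C_0^{tt})/\alpha$ and $\gamma_t=\eta/\sqrt{\nu C_3^{tt}}$. Since $\Theta$ is strictly lower triangular, they determine their solution one step at a time. It suffices to exhibit a solution.

Take $\gamma_t$ and $c_1=\operatorname{diag}(\cL_t)/\alpha$ from Eq.~\ref{eq:rec}. With $E=(I+x\Theta)^{-1}$, put
\[
R_3=r(\Theta),\qquad
C_0=\int E\big[J\,d\ell_0+x^2\Theta c_1\Theta^\top d\mu\big]E^\top,\qquad
\nu C_3=\int xE\big[J\,d\ell_0+c_1\,d\mu\big]E^\top .
\]
The scalar recursion $v_{t+1}=v_t-\gamma_tx(v_t+u_t)$ has the solution $v=E(v_0\bm 1-x\Theta u)$, with $v+u=E(v_0\bm 1+u)$. For independent centered noise $u$ of covariance $c_1$, its second moment follows Eq.~\ref{eq:pos}. Hence $C_0^{tt}=\cL_t$ and $\nu C_3^{tt}=\eta^2/\gamma_t^2$, as required. The equation for $R_3$ is Eq.~\ref{eq:r}.

Left multiplication by $\Theta$ and right multiplication by $\Theta^\top$ are commuting nilpotent operators. We may therefore check the other two equations as power series in scalars $\theta,\theta'$. Write $p=\theta r(\theta)$, $e=(1+\theta x)^{-1}$ and $h_k=(1+\lambda_kp)^{-1}$, with primes for the values at $\theta'$. Set $\Delta=(p'-p)/(\theta'-\theta)$ and $W=p'-\theta'\Delta$. Subtracting Eq.~\ref{eq:muk} at $\theta$ and $\theta'$, and then using $ee'=e-\theta'xee'$, gives
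\begin{equation}
\int xee'\,d\mu_k=\Delta\lambda_kh_kh_k',
\qquad
\int ee'\,d\mu_k=(1+\lambda_kW)\,h_kh_k'.
\label{eq:dd1}
\end{equation}
Equation~\ref{eq:r} can be written as $1/\theta=1/p-\av{\lambda_kh_k}/\nu$ or as $r=1-(1-\av{h_k})/\nu$. Subtracting each form at $\theta$ and $\theta'$ gives
\begin{equation}
\Delta\Big(1-\frac{pp'}\nu\av{\lambda_k^2h_kh_k'}\Big)=rr',
\qquad
W=\theta\theta'\,\frac{r-r'}{\theta'-\theta}=\frac{\theta\theta'\Delta}\nu\av{\lambda_kh_kh_k'}.
\label{eq:dd2}
\end{equation}
By the first identity in Eq.~\ref{eq:dd1}, $\nu C_3=\Delta\av{\lambda_kh_kh_k'(\lambda_k\beta_k^2J+c_1)}$. The first identity in Eq.~\ref{eq:dd2} turns this into the last line of Eq.~\ref{eq:dmft}. The two remaining identities, with $\theta\theta'x^2ee'=(1-e)(1-e')$, give
\[
C_0=\av{\lambda_k\beta_k^2h_kh_k'}J+pp'\av{\lambda_k^2h_kh_k'}c_1+\theta\theta'\av{\lambda_kh_kh_k'}C_3,
\]
which is the middle line. \qed

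\end{document}
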